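\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp computational thresholds in Kantorovich's theorem for generalized equations under a Cauchy majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be maximal monotone and let $F'(x_0)$ be positive definite. Kantorovich's theorem provides a solution of $F(x)+T(x)\ni0$ near $x_0$ when a scalar majorant function has a zero. We prove that this criterion is an exact computational threshold for majorants of the form $b-t+\sum_{k\ge2}a_kt^k$ with $a_k\ge0$. If the majorant has no zero, then deciding solvability, to a fixed accuracy, in any ball that reaches past its minimum point is NP-hard and needs exponentially many Newton subproblems in the dimension. If it has two zeros, the same holds for locating solutions beyond the larger one. Even for $T=0$, exact solvability is NP-hard immediately above Kantorovich's constant $1/2$ and Smale's constant $3-2\sqrt2$.

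Gradient maps behave differently. For $C^2$ gradient maps with Lipschitz derivative, the value of the Kantorovich number $h$ at which hardness reaches the ball of guaranteed monotonicity is $1$ instead of $1/2$. For quadratic gradient maps with $h<1$, the normalized radius up to which all solutions can be located in a dimension-free number of steps is exactly $\sqrt{(4-2h^2)/(1+h)}$.
\end{abstract}

\section{Introduction}\label{sec:int}
This paper concerns the generalized equation
\begin{equation}\label{eq:ge}
F(x)+T(x)\ni0,
\end{equation}
where $F$ is continuously differentiable and $T$ is maximal monotone on a real Euclidean space of arbitrary dimension. The choice $T=0$ gives a system of equations, and a normal cone gives a variational inequality. Newton's method for \eqref{eq:ge} starts at a point $x_0$ and solves the subproblems
\begin{equation}\label{eq:newton}
F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1})\ni0,\qquad k=0,1,\ldots.
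\end{equation}

For $T=0$, L.~V. Kantorovich \cite{Kant} proved that a solution exists, and that Newton's method finds it, if the product $h$ of the first step length and a normalized Lipschitz constant of $F'$ is at most $1/2$. S.~Smale \cite{Smale} gave a test of the same kind for analytic maps, whose best constant is $3-2\sqrt2$. Both tests say that a scalar majorant function $f$ has a zero; see \cite{FS,Wang}.

N.~H. Josephy \cite{Jos} introduced \eqref{eq:newton}, and L.~U. Uko \cite{Uko} studied it for maximal monotone $T$. G.~N. Silva \cite{Silva}, whose paper is our starting point, showed that if $F'(x_0)$ is positive definite and $f$ has a zero, then \eqref{eq:newton} converges for every maximal monotone $T$. Related semilocal theorems are in \cite{FSilva,Roubal}.

The sense in which such theorems are known to be optimal is that the scalar equation $f(t)=0$ attains their bounds; see, for instance, \cite{GT}. That example is trivial to solve. It leaves open whether a more elaborate test, or another method, could efficiently settle the problems that narrowly fail the criterion. Existing complexity results do not address this. Optimal bounds are known when $F$ is monotone \cite{JY}. In the other direction, Brouwer fixed points require exponentially many evaluations \cite{HPV}, and deciding whether a cubic polynomial has a critical point is NP-hard \cite{AZ}. These results do not say where, in terms of Kantorovich's data, the difficulty begins.

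We determine where it begins for all majorants $f(t)=b-t+\sum_{k\ge2}a_kt^k$ with $a_k\ge0$. Put
\[
r_f:=\inf\{t>0: f(t)>0,\ f'(t)>0\}.
\]
Within a smaller distance of $x_0$, a contraction argument locates the solution, if there is one. At every larger distance, we prove that locating solutions is NP-hard and needs exponentially many subproblems. If $f$ has no zero, this is true of mere existence. Thus a classical sufficient condition is also the boundary of efficient computation, as happens at the uniqueness threshold of the hard-core model \cite{Sly}.

Our second result is that this boundary can be crossed when $F$ is a gradient. The table gives the threshold radius for locating all solutions in the Lipschitz case. The unit of length is the radius of the ball on which $F$ is guaranteed to be monotone.
\[
\begin{array}{l|ccc}
 & 0<h\le 1/2 & 1/2<h<1 & h\ge1\\ \hline
\text{all maps} & 1+\sqrt{1-2h} & 1 & 1\\[2pt]
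C^2\text{ gradient maps} & >1 & >1 & 1\\[2pt]
\text{quadratic gradient maps} & \sqrt{\frac{4-2h^2}{1+h}} & \sqrt{\frac{4-2h^2}{1+h}} & 1
\end{array}
\]
The last row reaches well into the region where the problem is nonmonotone and may have many solutions. It rests on a hidden convexity: all these solutions lie on the central path of a self-concordant barrier built from $F$.

Section~\ref{sec:pre} fixes the model of computation and quotes the results we use. Section~\ref{sec:main} states and proves the main theorem, and Section~\ref{sec:pot} treats gradient maps. The Lipschitz and Smale conditions, including the case $T=0$, are in Section~\ref{sec:special}. Section~\ref{sec:final} lists what remains open.

\section{Preliminaries}\label{sec:pre}
We work in $\R^n$ with the Euclidean norm. No constant depends on $n$. Open and closed balls are written $B(x,r)$ and $B[x,r]$. For a closed convex set $K$, the projection is $\Pi_K$ and the normal cone is $N_K$. The symmetric part of a matrix $A$ is $\widehat A$.

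After a translation, and after multiplying $F$ and $T$ by $\|\widehat{F'(x_0)}^{-1}\|$, we may assume that $x_0=0$ and $\widehat{F'(0)}\succeq I$. Throughout, $x_1$ is the first iterate in \eqref{eq:newton}.

\begin{definition}
A \emph{Cauchy majorant} is a power series $f(t)=b-t+\sum_{k\ge2}a_kt^k$ with radius of convergence $R\in(0,\infty]$, where $b>0$ and the $a_k\ge0$ are not all zero. The class $\cK(f)$ consists of all pairs $(F,T)$, in all dimensions, such that $F$ is $C^1$ on $B(0,R)$, $T$ is maximal monotone, $\widehat{F'(0)}\succeq I$, $\|x_1\|\le b$, and
\begin{equation}\label{eq:maj}
\|F'(y)-F'(x)\|\le f'(\|x\|+\|y-x\|)-f'(\|x\|)\quad\text{whenever }\|x\|+\|y-x\|<R.
\end{equation}
\end{definition}
This is the majorant condition of \cite{Silva}, but we do not require $f$ to have a zero. Since $f$ is strictly convex on $[0,R)$, the set where $f$ and $f'$ are both positive is an interval $(r_f,R)$. We put $r_f=R$ if it is empty.

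A point $x$ is an \emph{$\eps$-solution} if $F(x)+T(x)$ contains a vector of norm at most $\eps$. A \emph{step} of a method is either an evaluation of $F$ and $F'$, or the solution of a subproblem
\begin{equation}\label{eq:sub}
q+Lx+T(x)\ni0,\qquad \widehat L\succ0,
\end{equation}
with $q$ and $L$ chosen freely by the method. By Minty's theorem, \eqref{eq:sub} has exactly one solution. A method has no other access to $T$.

\begin{definition}
A class is \emph{easy at radius $r$} if, for each $\eps\in(0,1/2)$, a deterministic method takes $O(\eps^{-1}\log\eps^{-1})$ steps and lists at most that many points, such that every solution in $B[0,r]$ is within $\eps$ of a listed point.
\end{definition}

\begin{definition}
Two families of problems are \emph{hard to separate} if both of the following hold.
\begin{itemize}
\item[(H1)] For some $c>0$ and all large $n$, every randomized method that tells them apart with probability $2/3$ needs $e^{cn}$ steps in the worst case in dimension $n$, even if it is given $F$.
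\item[(H2)] Telling them apart is NP-hard when $F$ is a polynomial map of bounded degree with rational coefficients and $T$ is the normal cone of a polyhedron given by rational inequalities.
\end{itemize}
A class is \emph{hard at radius $r$} if, for some fixed $r_0\in[0,r]$ and $\eps>0$, its members of the following two kinds are hard to separate:
\begin{itemize}
\item[(Yes)] there is a solution with $r_0\le\|x\|\le r$;
\item[(No)] there is no $\eps$-solution with $r_0-\eps\le\|x\|\le r+\eps$.
\end{itemize}
If this holds with $r_0=0$, we say that \emph{existence is hard} at radius $r$.
\end{definition}
Lemma~\ref{le:list} shows that a class cannot be both easy and hard at the same radius. We shall use four known results.

\begin{lemma}[Banach \cite{Banach}]\label{le:banach}
If a symmetric $k$-linear map $A$ between Euclidean spaces satisfies $\|A(x,\ldots,x)\|\le\|x\|^k$ for all $x$, then $\|A(u_1,\ldots,u_k)\|\le\|u_1\|\cdots\|u_k\|$.
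\end{lemma}

\begin{lemma}[PCP theorem and parallel repetition \cite{ALMSS,Raz}]\label{le:pcp}
For each $\eta\in(0,1)$ there is a finite alphabet for which the following is NP-hard. Given constraints, each on two distinct variables over this alphabet, decide whether all can be satisfied or no assignment satisfies more than a fraction $\eta^2$ of them.
\end{lemma}

\begin{lemma}[G\aa rding \cite{Garding}]\label{le:garding}
Let $\pi$ be a real homogeneous polynomial of degree $d$ with $\pi(e)>0$. Suppose that $\tau\mapsto\pi(\xi+\tau e)$ has only real roots for every $\xi$. Then the set $\Gamma$ of those $\xi$ for which all the roots are negative is an open convex cone, and $\pi$ vanishes on its boundary. For $\xi\in\Gamma$ and any $\xi'$, there are real $\lambda_j$ with $\pi(\xi+t\xi')=\pi(\xi)\prod_{j=1}^d(1+t\lambda_j)$.
\end{lemma}

\begin{lemma}[Self-concordance; see {\cite[Section 4.1]{Nesterov}}]\label{le:sc}
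Let $\varphi$ be $C^3$ on an open convex set $W$, with $\varphi''\succ0$ and $\varphi\to\infty$ at the boundary. Put $\|d\|_x^2=\langle\varphi''(x)d,d\rangle$, let $\|\cdot\|_x^*$ be the dual norm, and suppose that $|\varphi'''(x)[d,d,d]|\le2\|d\|_x^3$. Then, for $x,y\in W$,
\begin{equation}\label{eq:sc1}
\langle\nabla\varphi(y)-\nabla\varphi(x),y-x\rangle\ge\frac{\|y-x\|_x^2}{1+\|y-x\|_x}.
\end{equation}
If $\|d\|_x\le\rho<1$, then $x+d\in W$ and
\begin{equation}\label{eq:sc2}
\|\nabla\varphi(x+d)-\nabla\varphi(x)-\varphi''(x)d\|_{x+d}^*\le\frac{\rho^2}{(1-\rho)^2}.
\end{equation}
\end{lemma}

\section{The threshold under the majorant condition}\label{sec:main}
Our main result is the following.

\begin{theorem}\label{th:main}
Let $f$ be a Cauchy majorant and let $0<r<R$.
\begin{itemize}
\item[(i)] If $r<r_f$, then $\cK(f)$ is easy at radius $r$, and $O(\log\eps^{-1})$ steps suffice.
\item[(ii)] If $r>r_f$, then $\cK(f)$ is hard at radius $r$.
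\item[(iii)] If $r>r_f$ and $f$ has no zero in $[0,R)$, then existence is hard at radius $r$.
\item[(iv)] In case (iii), suppose also that $b<r_f$ and that $f$ has a complex zero $z$ with $\re z>0$ and $|z|<r$. If $\eps>f(r_f)$, then an $\eps$-solution of any problem in $\cK(f)$ can be found in a number of steps depending only on $f$ and $\eps$. If $0<\eps<f(r_f)$, then the problems with a solution in $B[0,r]$ are hard to separate from those with no $\eps$-solution at all.
\end{itemize}
The hardness statements already hold for maps with $F'(0)=I$ and $\|F^{(k)}(0)\|\le k!\,a_k$ for all $k\ge2$.
\end{theorem}

\begin{remark}
If $f$ has a zero, the theorem of \cite{Silva} gives a solution in $B[0,t_*]$, where $t_*\le r_f$ is the smallest zero. So, for $r>r_f$, existence is automatic when Kantorovich's criterion holds and hard when it fails. In (iv), $f(r_f)$ is the minimum of $f$. Under the assumptions made there, this minimum is the exact limit of the residuals that can be reached efficiently, even on solvable problems.
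\end{remark}

\subsection{Basic results}
For $(F,T)\in\cK(f)$ define
\[
G(x):=F(0)+F'(0)x-F(x),\qquad M(x):=F(0)+(F'(0)-I)x+T(x).
\]
Then $M$ is maximal monotone and $F+T=I-G+M$. Evaluating a resolvent of $M$ is one step. With $J:=(I+M)^{-1}$ we have $x_1=J(0)$, and the solutions of \eqref{eq:ge} are the fixed points of $J\circ G$. Condition \eqref{eq:maj} gives
\begin{equation}\label{eq:G}
\|G'(x)\|\le1+f'(\|x\|),\qquad \|G(x)\|\le f(\|x\|)-b+\|x\|.
\end{equation}
Since $J$ is firmly nonexpansive, every solution $x$ satisfies
\begin{equation}\label{eq:adm}
\|x-x_1\|^2\le\langle G(x),x-x_1\rangle.
\end{equation}
In particular $\|x\|\le b+\|G(x)\|$, so $f(\|x\|)\ge0$ at every solution.

\begin{lemma}\label{le:list}
If a subclass of $\cK(f)$ is easy at radius $r<R$, then {\rm(Yes)} can be told from {\rm(No)} in $O(\eps^{-1}\log\eps^{-1})$ steps, and in case {\rm(Yes)} an $\eps$-solution is found.
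\end{lemma}
\begin{proof}
Fix $r'\in(r,R)$ and put $\lambda=2+f'(r')\ge1$, which is a Lipschitz constant of $G$ on $B[0,r']$. Compute a list of accuracy $\delta=\min\{\eps,r'-r\}/(2\lambda^2)$. For each listed $z\in B[0,r']$ let $x=J(G(z))$. If $x\in B[0,r']$, then $G(z)-G(x)\in F(x)+T(x)$. Answer (Yes) exactly when, for some $z$, this vector has norm at most $\eps$ and $r_0-\eps\le\|x\|\le r+\eps$.

This never happens in case (No). In case (Yes), some $z$ is within $\delta$ of a solution $x_*$ with $r_0\le\|x_*\|\le r$. Then $\|x-x_*\|\le\lambda\delta$ and $\|G(z)-G(x)\|\le2\lambda^2\delta\le\eps$.
\end{proof}

Hard problems near the threshold need a map that attains the majorant bound and whose derivative degenerates in all directions at once. We obtain one by evaluating the majorant at a vector argument, as Fueter did for quaternions \cite{Fueter}. For a Cauchy majorant $p$ and $x=(t,y)\in\R\times\R^n$, put
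\begin{equation}\label{eq:Fp}
F_p(x):=-\Big(\re p(t+i\|y\|),\ \frac{\im p(t+i\|y\|)}{\|y\|}\,y\Big).
\end{equation}
The real part and the quotient are power series in $t$ and $\|y\|^2$. At $y=0$ they equal $p(t)$ and $p'(t)$.

\begin{lemma}\label{le:Fp}
Let $p(t)=b'-t+\sum_{k\ge2}a_k't^k$ be a Cauchy majorant with $a_k'\le a_k$. Then $F_p(0)=(-b',0)$, $F_p'(0)=I$, $\|F_p^{(k)}(0)\|\le k!\,a_k'$ for $k\ge2$, and $F_p$ satisfies \eqref{eq:maj}.
\end{lemma}
\begin{proof}
Apply the formula in \eqref{eq:Fp} to the monomial $t^k$. The result is a homogeneous polynomial map of degree $k$ whose value at $x$ has norm $|t+i\|y\||^k=\|x\|^k$. By Lemma~\ref{le:banach}, the associated symmetric $k$-linear map has norm at most $1$. Summing over $k$ gives the statements at $0$, and also $\|F_p''(x)\|\le f''(\|x\|)$. Since $f''$ is nondecreasing, integration along a segment gives \eqref{eq:maj}.
\end{proof}

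We call $p$ a \emph{truncation} of $f$ if, in addition, it is a polynomial with rational coefficients and $b'\le b$. Truncations approximate $f$ uniformly on compact subsets of the disc $|z|<R$.

The difficulty will come from maximizing a norm over a convex set. Fix $\eta\in(0,1)$. A compact convex set $P\subset\R^n$ containing $0$ is \emph{long} if $\max_P\|y\|=1$, and \emph{short} if $\max_P\|y\|\le\eta$. Given a rational polyhedron $S\subset\R^k$ and a rational affine function $\ell$ that is nonnegative on $S$, define the closed convex set
\[
K(P):=\{(v,y): v\in S,\ y\in\ell(v)P\}.
\]
We consider maps of the form
\begin{equation}\label{eq:form}
F(v,y)=\big(F_0(v,\|y\|^2),\ F_1(v,\|y\|^2)\,y\big),
\end{equation}
where $F_0$ and $F_1$ are fixed polynomials with rational coefficients, with values in $\R^k$ and $\R$. The next lemma adapts known facts on norm maximization \cite{Brieden,BGKKLS} to our model.

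\begin{lemma}\label{le:long}
Fix $\eta$, $S$, $\ell$, $F_0$ and $F_1$. The problems $(F,N_{K(P)})$ with $P$ long are hard to separate from those with $P$ short.
\end{lemma}
\begin{proof}
(H1). Let $P_0=B[0,\eta]$. For a unit vector $u$, let $P_u$ be the convex hull of $P_0$ and $u$. Then $P_0$ is short and $P_u$ is long.

A point $x\in K(P)$ solves \eqref{eq:sub} if and only if it maximizes $\langle\xi,\cdot\rangle$ on $K(P)$, where $\xi=(\xi_v,\xi_y)=-q-Lx$. The maximum equals
\[
\sup_{v\in S}\Big(\langle\xi_v,v\rangle+\ell(v)\max_{y\in P}\langle\xi_y,y\rangle\Big).
\]
Hence the solution for $P_0$ is also the solution for $P_u$, unless $\langle\xi_y,u\rangle>\eta\|\xi_y\|$. For $u$ uniform on the sphere, this event has probability at most $e^{-n\eta^2/2}$; see \cite[Lemma 2.2]{Ball}.

Run a method that takes at most $m$ steps on $P_0$ and on $P_u$, with the same random seed. The run on $P_0$ is independent of $u$, so the two runs differ with probability at most $me^{-n\eta^2/2}$. Correctness forces this probability to be at least $1/3$.

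(H2). Take an instance of Lemma~\ref{le:pcp} with $m$ constraints. By repeating all constraints equally often, we may assume that $m$ is a square. Introduce a coordinate $y_e(a,a')\ge0$ for each constraint $e$ and each pair $(a,a')$ satisfying it. Require each $y_e$ to have total mass at most $1$, and all the $y_e$ that involve a variable $j$ to have the same marginal $\mu_j$ on that variable. This defines a rational polytope $P'$ containing $0$. A satisfying assignment gives a point of $P'$ with $\|y\|^2=m$.

Conversely, let $y\in P'$. Assign the variables independently, giving $j$ the value $a$ with probability at least $\mu_j(a)$. A constraint $e$ on the variables $j,j'$ then holds with probability at least
\[
\sum_{(a,a')\text{ satisfying }e}\mu_j(a)\mu_{j'}(a')\ge\|y_e\|^2.
\]
So some assignment satisfies at least $\|y\|^2$ constraints. Therefore $P=P'/\sqrt m$ is long in the first case of Lemma~\ref{le:pcp} and short in the second. Finally, if $P=\{y:Ay\le a\}$, then $K(P)=\{(v,y):v\in S,\ Ay\le\ell(v)a\}$.
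\end{proof}

\begin{lemma}\label{le:seg}
Let $F$ have the form \eqref{eq:form}. Let $S$ be a segment with rational endpoints $c$ and $\bar v$, where $\|c\|\le\|\bar v\|<r$. Suppose that
\begin{equation}\label{eq:seg}
\langle F_0(\bar v,0),\bar v-c\rangle<0,\qquad F_1(\bar v,0)<0.
\end{equation}
Then any class containing the problems $(F,N_{S\times\rho P})$, for all $\rho>0$ and all compact convex $P\ni0$, is hard at radius $r$.
\end{lemma}
\begin{proof}
Choose a rational $\rho>0$ such that $\|\bar v\|^2+\rho^2\le r^2$ and \eqref{eq:seg} still holds with $(\bar v,\rho^2)$ in place of $(\bar v,0)$. Take $\eta=1/2$ and $\ell\equiv\rho$.

If $P$ is long, pick a unit vector $u\in P$. Then $u\in N_{\rho P}(\rho u)$, so \eqref{eq:seg} gives $-F(\bar v,\rho u)\in N_S(\bar v)\times N_{\rho P}(\rho u)$. Thus there is a solution of norm $(\|\bar v\|^2+\rho^2)^{1/2}$. If $P$ is short, every point of $S\times\rho P$ has norm at most $(\|\bar v\|^2+\rho^2/4)^{1/2}$. Place $r_0-\eps$ and $r_0$ strictly between these two numbers and apply Lemma~\ref{le:long}.
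\end{proof}

\begin{lemma}\label{le:root}
Let $p$ be a truncation of $f$ with a complex zero $z$ such that $\re z>0$ and $|z|<r$. Suppose that $0<\eps<\min_{t\ge0}p(t)$. Then the problems in $\cK(f)$ with a solution in $B[0,r]$ are hard to separate from those with no $\eps$-solution.
\end{lemma}
\begin{proof}
Take a rational $\rho>|\im z|$, and let $F=F_p$ and $K(P)=[0,\infty)\times\rho P$. The first Newton iterate is $(b',0)$, so $(F,N_{K(P)})\in\cK(f)$ by Lemma~\ref{le:Fp}.

As $t\to\infty$, $\re p(t+is)\to\infty$ uniformly for $|s|\le1$. By uniform continuity on the remaining compact set, there is $\eta\in(0,1)$ such that $\re p(t+is)>\eps$ for all $t\ge0$ and $|s|\le\rho\eta$.

Every normal vector of $K(P)$ has nonpositive first coordinate. Hence, if $P$ is short, every element of $F(x)+N_{K(P)}(x)$ has first coordinate less than $-\eps$, and there is no $\eps$-solution. If $P$ is long, then by convexity $\rho P$ contains a point $y$ with $\|y\|=|\im z|$. The point $(\re z,y)$ belongs to $K(P)$, is a zero of $F$, and has norm $|z|$. Now apply Lemma~\ref{le:long}.
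\end{proof}

\subsection{Complexity analysis}
\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Let $s$ be the largest point of $[0,r]$ with $f(s)\ge0$. All solutions in $B[0,r]$ lie in $D=B[0,s]$. We have $f'(s)<0$, because otherwise $f$ and $f'$ would be positive to the right of $s$, which gives $r_f\le s$. By \eqref{eq:G}, $\Pi_D\circ J\circ G$ is a contraction of $D$ with factor $1+f'(s)$. Any solution in $D$ is its fixed point, and $O(\log\eps^{-1})$ iterations approximate that point.

(ii) Choose a rational $\tau\in(r_f,r)$ and a truncation $p$ with $p(\tau)>0$ and $p'(\tau)>0$. Take $F=F_p$, $c=0$ and $\bar v=\tau$. Since $F_0(\tau,0)=-p(\tau)$ and $F_1(\tau,0)=-p'(\tau)$, condition \eqref{eq:seg} holds. The first Newton iterate is $(\min\{b',\tau\},0)$, so the problems in Lemma~\ref{le:seg} belong to $\cK(f)$.

(iii) With the same $\tau$, choose the rational coefficients $a_k'$ so that the polynomial $\tilde p(t)=b-t+\sum a_k't^k$ is positive on $[0,\tau]$ and $\tilde p'(\tau)>0$. Its minimum over $[0,\infty)$ is attained at some $\bar t\in(0,\tau)$, and $b_0:=b-\tilde p(\bar t)$ lies in $(0,b)$.

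Replace the constant term by a rational $b'\in(b_0,b)$. The resulting truncation $p$ has minimum $b'-b_0>0$. For $b'=b_0$ it would vanish at $\bar t$. By continuity of roots, if $b'$ is close to $b_0$, then $p$ has a complex zero $z$ with $\re z>0$ and $|z|<r$. Apply Lemma~\ref{le:root}.

(iv) Let $\eps<f(r_f)$. A sufficiently accurate truncation satisfies $p>\eps$ on $[0,\tau]$ and $p'(\tau)>0$, hence $\min_{t\ge0}p(t)>\eps$. By Hurwitz's theorem it has a zero near $z$, so Lemma~\ref{le:root} applies.

Now let $\eps>f(r_f)$. Choose $s\in(b,r_f)$ with $f(s)<\eps$, and put $D=B[0,s-b]$. Then $J(D)\subset B[0,s]$, so $\Pi_D\circ G\circ J$ is a contraction of $D$ with factor $1+f'(s)<1$. For $u\in D$ and $x=J(u)$ we have $u-G(x)\in F(x)+T(x)$. At the fixed point, \eqref{eq:G} gives
\[
\|u-G(x)\|=\max\{0,\|G(x)\|-(s-b)\}\le f(s)<\eps.
\]
The left side is a $2$-Lipschitz function of $u$. Hence a number of iterations depending only on $f$ and $\eps$ produces an $\eps$-solution.

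The last assertion of the theorem follows from Lemma~\ref{le:Fp}.
\end{proof}

\section{The threshold for gradient maps}\label{sec:pot}
In this section $f(t)=h-t+t^2/2$. Thus $F'$ is $1$-Lipschitz, $\|x_1\|\le h$, and $F$ is monotone on $B[0,1]$. Let $\cS(h)$ consist of the pairs in $\cK(f)$ for which $F$ is $C^2$ and $F'(x)-F'(0)$ is symmetric for all $x$. The symmetry holds whenever $F$ is a gradient. Let $\cQ(h)\subset\cS(h)$ be the subclass in which $F$ is a polynomial map of degree at most two. The operator $T$ remains an arbitrary maximal monotone operator. Define
\[
r(h):=\sqrt{\frac{4-2h^2}{1+h}}\quad\text{for }0<h<1,\qquad r(h):=1\quad\text{for }h\ge1.
\]

\begin{theorem}\label{th:pot}
Let $h>0$.
\begin{itemize}
\item[(i)] The class $\cQ(h)$ is easy at every radius $r<r(h)$. If $h<1$, the number of steps is
\[
O\Big(\frac1\eps\Big(\frac1{1-h}+\log\frac4\Delta\Big)\Big),\qquad \Delta:=4-2h^2-(1+h)r^2,
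\]
with an absolute constant.
\item[(ii)] If $h<1$, then $\cS(h)$ is easy at some radius $r>1$.
\item[(iii)] The class $\cQ(h)$, and hence $\cS(h)$, is hard at every radius $r>r(h)$.
\item[(iv)] If $h>1$, then existence is hard in $\cQ(h)$ at every radius $r>1$.
\end{itemize}
\end{theorem}

\begin{remark}
We have $r(h)>r_f$ for all $0<h<1$. For $h\ge1/2$ this holds because $r_f=1$. For $h<1/2$, substituting $h=r_f-r_f^2/2$ gives $4-2h^2-(1+h)r_f^2=(2-r_f)^2(1+r_f)>0$. At $h=1/2$ the radius grows from $1$ to $\sqrt{7/3}$.
\end{remark}

\subsection{Basic results}
Let $(F,T)\in\cQ(h)$. The cubic form $C(x):=2\langle G(x),x\rangle$ satisfies $|C(x)|\le\|x\|^3$ and, by symmetry, $\nabla C=6G$. Define
\[
w(x):=4-3\|x\|^2+C(x),\qquad W:=\{x:\|x\|<2,\ w(x)>0\},\qquad \varphi:=-\log w\ \text{ on }W.
\]
Then $0<w\le4$ on $W$, and
\begin{equation}\label{eq:grad}
\nabla\varphi(x)=\frac{6}{w(x)}\,(x-G(x)).
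\end{equation}
The map $I-G$ need not be monotone on $W$, but the next lemma shows that its positive multiple \eqref{eq:grad} is. The link between bounded cubic forms and hyperbolic polynomials appears in \cite{Saunderson}, and the self-concordance of hyperbolic barriers is due to G\"uler \cite{Guler}.

\begin{lemma}\label{le:well}
The set $W$ is convex, and $\varphi$ satisfies the hypotheses of Lemma~\ref{le:sc}. Moreover, $\varphi''(x)\succeq I/2$ and $\|\nabla\varphi(x)\|_x^*\le\sqrt3$ on $W$.
\end{lemma}
\begin{proof}
Let $\pi(\tau,x)=4\tau^3-3\tau\|x\|^2+C(x)$. As a function of $\tau$, it has the critical points $-\|x\|/2$ and $\|x\|/2$, with values $C(x)+\|x\|^3\ge0$ and $C(x)-\|x\|^3\le0$. So all its roots are real, and Lemma~\ref{le:garding} applies with $e=(1,0)$.

The largest root lies in $[\|x\|/2,\infty)$, where $\pi(\cdot,x)$ is increasing. It is therefore less than $1$ exactly when $x\in W$. Hence $W=\{x:(1,x)\in\Gamma\}$ is convex, and $w$ vanishes on its boundary.

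For $x\in W$ and a unit vector $d$, write $w(x+td)=w(x)\prod_{j=1}^3(1+t\lambda_j)$ with real $\lambda_j$. The first three derivatives of $\varphi$ at $x$ along $d$ are
\[
-\sum\lambda_j,\qquad \sum\lambda_j^2,\qquad -2\sum\lambda_j^3.
\]
This gives self-concordance and $|\langle\nabla\varphi(x),d\rangle|\le\sqrt3\|d\|_x$. The line leaves $W\subset B(0,2)$ at parameters $t_1>0$ and $-t_2<0$ with $t_1+t_2\le4$. Both are roots, so $\sum\lambda_j^2\ge t_1^{-2}+t_2^{-2}\ge1/2$.
\end{proof}

\begin{lemma}\label{le:path}
Let $h<1$ and $r<r(h)$. Every solution $x_*\in B[0,r]$ belongs to $W$ and satisfies
\[
0\in\nabla\varphi(x_*)+\nu_*M(x_*)\quad\text{for some }\nu_*\in[3/2,\,6/\Delta].
\]
\end{lemma}
\begin{proof}
Put $s=\|x_*\|$ and $g=G(x_*)$, so that $\|g\|\le s^2/2$. Inequality \eqref{eq:adm} says that $\|x_*-x_1-g/2\|\le\|g\|/2$. Hence $\|x_*-g/2\|\le h+\|g\|/2$, and squaring gives
\[
s^2-\langle g,x_*\rangle\le h^2+h\|g\|\le h^2+hs^2/2.
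\]
Therefore
\[
w(x_*)=4-3s^2+2\langle g,x_*\rangle\ge4-2h^2-(1+h)s^2\ge\Delta>0.
\]
Since $s<r(h)<2$, we get $x_*\in W$. By \eqref{eq:grad} we may take $\nu_*=6/w(x_*)$.
\end{proof}

For maps that are not quadratic we use the following rigidity property instead. It says that, at a solution near the unit sphere, monotonicity can fail in only one direction.

\begin{lemma}\label{le:rigid}
Let $h<1$, $(F,T)\in\cS(h)$ and $\sigma=(1-h)^2/400$. If $x$ is a solution with $1-\sigma\le\|x\|\le1+\sigma$, then $\langle G'(x)y,y\rangle\le1-\sigma$ for every unit vector $y\perp x$.
\end{lemma}
\begin{proof}
Write $x=su$ with $s=\|x\|$. The trilinear form $C_t=\langle G''(tu)[\cdot,\cdot],\cdot\rangle$ is symmetric and has norm at most $1$. Put $a(t)=C_t(u,u,u)$ and $c(t)=C_t(u,y,y)$. Adding the values of the cubic form of $C_t$ at the unit vectors $(u\pm\sqrt3y)/2$ gives $a+9c\le8$. Hence
\[
\|G''(tu)[u,u]+u\|^2\le2+2a(t)\le18(1-c(t)).
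\]
Suppose that $\langle G'(x)y,y\rangle=\int_0^sc(t)\,dt>1-\sigma$. Then $\int_0^s(1-c(t))\,dt\le2\sigma$. Since $G(x)=\int_0^s(s-t)G''(tu)[u,u]\,dt$ and $s\le2$, the Cauchy--Schwarz inequality gives
\[
\|G(x)+s^2u/2\|\le(12s^3\sigma)^{1/2}\le(96\sigma)^{1/2}<(1-h)/2.
\]
The vector $d=x-x_1$ satisfies $\|d\|\ge\langle u,d\rangle\ge s-h\ge(1-h)/2$. Now \eqref{eq:adm} yields
\[
\|d\|^2\le\langle G(x)+s^2u/2,\,d\rangle<\tfrac12(1-h)\|d\|,
\]
a contradiction.
\end{proof}

\subsection{Convergence analysis}
\begin{proof}[Proof of Theorem~\ref{th:pot}(i)]
For $h\ge1$ this is Theorem~\ref{th:main}(i). Let $h<1$ and $\delta=\eps/4<1/8$. We follow the path in Lemma~\ref{le:path} by the usual short-step scheme; compare \cite{Nesterov,TSL}. For $x\in W$, $m\in M(x)$, $\nu>0$ and a vector $v$, define the defect
\[
\rho:=\|\nabla\varphi(x)+\nu m-v\|_x^*.
\]

\emph{Newton step.} One subproblem \eqref{eq:sub} gives $x_+$ and $m_+\in M(x_+)$ with
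\[
\nabla\varphi(x)+\varphi''(x)(x_+-x)+\nu m_+-v=0.
\]
Take the scalar product with $d=x_+-x$ and use $\langle m_+-m,d\rangle\ge0$. This gives $\|d\|_x\le\rho$. If $\rho\le1/4$, then by \eqref{eq:sc2} we have $x_+\in W$, and the new defect is at most $\rho^2/(1-\rho)^2\le\rho/2$.

\emph{Change of parameters.} Suppose that $\rho\le\delta$. Since $\varphi''\succeq I/2$, moving $v$ by at most $\delta/2$ leaves the defect at most $2\delta$. If $v=0$, then $\|\nu m\|_x^*\le\delta+\sqrt3\le2$, so multiplying $\nu$ by a factor in $[1,1+\delta/2]$ also leaves the defect at most $2\delta$. In both cases one Newton step restores $\rho\le\delta$.

\emph{The method.} Start with $x=x_1$, $m=-x_1\in M(x_1)$, $\nu=3/2$, and $v=\nabla\varphi(x_1)-\frac32x_1$, for which the defect is zero. We have $w(x_1)\ge4-3h^2-h^3\ge4(1-h)$. So $x_1\in W$ and, by \eqref{eq:grad}, $\|v\|\le4/(1-h)$.

First move $v$ to $0$ in increments of length at most $\delta/2$. Then run through the values $\nu_j=\frac32(1+\delta/2)^j$ until $6/\Delta$ is exceeded. Make one Newton step after each change, and list the point obtained for each $\nu_j$. The number of steps is as claimed.

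\emph{Correctness.} Let $x_*$ and $\nu_*$ be as in Lemma~\ref{le:path}, with $\nu_j\le\nu_*\le\nu_{j+1}$. The pair $(x,m)$ obtained for $\nu_j$ has defect at most $2\delta$ for $\nu_*$. Since $M$ is monotone,
\[
\langle\nabla\varphi(x)-\nabla\varphi(x_*),x-x_*\rangle\le\langle\nabla\varphi(x)+\nu_*m,\,x-x_*\rangle\le2\delta\|x-x_*\|_x.
\]
By \eqref{eq:sc1}, $\|x-x_*\|_x\le2\delta/(1-2\delta)$. Hence $\|x-x_*\|\le\sqrt2\,\|x-x_*\|_x\le4\delta=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pot}(ii)]
We first confine the solutions to a small ball. We then search over the one nonmonotone direction, an idea used for quadratic programs in \cite{Vavasis}. Take $\sigma$ from Lemma~\ref{le:rigid} and put
\[
\Lambda=\frac{88}{\sigma},\qquad \theta=\frac{\sigma}{8+16\Lambda},\qquad \kappa=\frac{(\theta/2)^3}{96},\qquad r=1+\kappa.
\]
These numbers depend only on $h$, and $\kappa\le\sigma$.

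\emph{Localization.} Let $D_0=B[0,1-\kappa]$, and let $z_0$ be the fixed point of $\Pi_{D_0}\circ J\circ G$, which is a contraction of $D_0$ with factor $1-\kappa$. Let $x_*\in B[0,r]$ be a solution, and put $\lambda=\|x_*-z_0\|\le2$. We have $\|G'(x)\|\le\|x\|$ and
\[
\|z_0+t(x_*-z_0)\|^2\le r^2-t(1-t)\lambda^2,\qquad 0\le t\le1.
\]
Since $\|\Pi_{D_0}x_*-x_*\|\le2\kappa$, it follows that
\[
\lambda\le\|G(x_*)-G(z_0)\|+2\kappa\le\lambda\sqrt{r^2-\lambda^2/6}+2\kappa\le\lambda\Big(1+\kappa-\frac{\lambda^2}{24}\Big)+2\kappa.
\]
Thus $\lambda^3\le96\kappa$, that is, $\lambda\le\theta/2$. A number of steps depending only on $h$ gives $z\in D_0$ with $\|z-z_0\|\le\theta/2$. All solutions in $B[0,r]$ then lie in $D:=B[z,\theta]$.

\emph{A correction of rank one.} Let $A=I-G'(x_*)$, a symmetric matrix of norm at most $3$. If $\|x_*\|<1-\sigma$, then $A\succeq\sigma I$. Otherwise write an arbitrary vector as $d=\alpha x_*/\|x_*\|+y$ with $y\perp x_*$. Lemma~\ref{le:rigid} gives
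\[
\langle Ad,d\rangle\ge\sigma\|y\|^2-6|\alpha|\|y\|-3\alpha^2\ge\frac\sigma2\|d\|^2-\frac{22}\sigma\alpha^2,
\]
and $\alpha^2\le4\langle x_*,d\rangle^2$. In both cases $A+\Lambda x_*x_*^{\top}\succeq(\sigma/2)I$.

For $\tau\in\R$ define
\[
\Psi_\tau(x):=x-G(x)+\Lambda(\langle z,x\rangle-\tau)z.
\]
On $D$, the symmetric matrix $\Psi_\tau'(x)$ differs from $A+\Lambda x_*x_*^{\top}$ by at most $2\theta+4\Lambda\theta=\sigma/4$ in norm. Its eigenvalues therefore lie in $[\sigma/4,\,3+\Lambda]$. With $\gamma=1/(3+\Lambda)$, the map
\[
x\mapsto\Pi_D\big((I+\gamma M)^{-1}(x-\gamma\Psi_\tau(x))\big)
\]
is a contraction of $D$ with factor $1-\gamma\sigma/4$.

\emph{Search.} If $|\tau-\langle z,x_*\rangle|\le\delta$, this map moves $x_*$ by at most $\gamma\Lambda\delta$. Its fixed point is then within $4\Lambda\delta/\sigma$ of $x_*$. Take $\delta=\sigma\eps/(8\Lambda)$. For each $\tau$ in a grid of mesh $\delta$ in $[-2,2]$, make $O(\log\eps^{-1})$ iterations from $z$ and list the result. Every solution in $B[0,r]$ is within $\eps$ of the list. If there is no such solution, any list is correct.
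\end{proof}

\begin{remark}
On the inputs described in (H2), the methods of Theorems~\ref{th:main} and~\ref{th:pot} run in polynomial time for each fixed class, radius and accuracy. Indeed, the number of steps is then bounded, and each subproblem is a monotone linear complementarity problem, which is solvable in polynomial time as a convex quadratic program \cite{KTK}. The constants can be taken rational. The projections onto balls occur only in contraction iterations, so they can be rounded.
\end{remark}

\subsection{Sharpness}
For $x=(t,s,y)\in\R\times\R\times\R^n$ and a rational $c\in\R^2$, put
\[
G(x)=\Big(\tfrac12(s^2+\|y\|^2-t^2),\ ts,\ ty\Big),\qquad F(x)=x-G(x)-(c,0).
\]
The map $G$ is the gradient of $\frac12t(s^2+\|y\|^2)-\frac16t^3$, and $\|G(x)\|=\|x\|^2/2$. By Lemma~\ref{le:banach}, $F'$ is $1$-Lipschitz. If a closed convex set $K$ contains $(c,0)$, then $x_1=(c,0)$ for the problem $(F,N_K)$. This problem thus belongs to $\cQ(h)$ whenever $\|c\|\le h$. The map $F$ has the form \eqref{eq:form}, with $v=(t,s)$ and $F_1=1-t$.

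\begin{proof}[Proof of Theorem~\ref{th:pot}(iii)]
We may assume that $h\le1$, since $\cQ(h)$ grows with $h$. Choose $\varrho\in(r(h),r)$ and put $\bar v=(1,\sqrt{\varrho^2-1})$. Let $g\in\R^2$ consist of the first two coordinates of $G(\bar v,0)$. Then $\|g\|=\varrho^2/2$ and $2\langle g,\bar v\rangle=3\varrho^2-4$. Moreover,
\[
\langle F_0(\bar v,0),\bar v-c\rangle=\|\bar v-c\|^2-\langle g,\bar v-c\rangle=\|c-(\bar v-g/2)\|^2-\|g\|^2/4.
\]
This is negative for some $c$ with $\|c\|<h$ if and only if $\|\bar v-g/2\|<h+\|g\|/2$. After squaring, the condition reads $(1+h)\varrho^2+2h^2>4$, which holds because $\varrho>r(h)$.

All these inequalities are strict, as is $\|c\|<\|\bar v\|<r$. So we can perturb $c$ and $\bar v$ to rational points, with the first coordinate of $\bar v$ larger than $1$. Then both conditions in \eqref{eq:seg} hold, and Lemma~\ref{le:seg} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pot}(iv)]
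Choose rational numbers $\tau>1$, $\rho\in(0,1]$ and $a\ge r+2$ with $\tau^2+\rho^2\le\min\{h,r\}^2$. Put $\beta=\rho^2/a$, $c=(\tau,(\tau-1)\beta)$ and
\[
K(P)=\{(\tau,s,y):0\le s\le a,\ y\in\rho(1-s/a)P\}.
\]
Since $(\tau-1)\beta\le\rho$, we have $(c,0)\in K(P)$ and $\|c\|\le h$. On $K(P)$ the first coordinate is fixed, and the remaining components of $F$ are $-(\tau-1)(s+\beta,\,y)$. Take $\eta=1/2$.

Suppose that $P$ is long, and let $u\in P$ be a unit vector. For $(\tau,s,y)\in K(P)$,
\[
\beta s+\langle\rho u,y-\rho u\rangle\le\beta s-\rho^2s/a=0.
\]
So $(\tau,0,\rho u)$ is a solution, and it lies in $B[0,r]$.

Suppose that $P$ is short, and let $x=(\tau,s,y)\in K(P)$ satisfy $\|x\|\le r+1$. Then $s\le a-\beta$, whence $(s+\beta)(a-s)\ge\beta a=\rho^2$. The vector $d=(0,a-s,-y)$ satisfies $x+d\in K(P)$ and $\|d\|\le a+1$. For every $\xi\in N_{K(P)}(x)$,
\[
\langle F(x)+\xi,d\rangle\le-(\tau-1)\big((s+\beta)(a-s)-\|y\|^2\big)\le-\tfrac34(\tau-1)\rho^2.
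\]
Hence, for a fixed small $\eps\in(0,1)$, there is no $\eps$-solution in $B[0,r+1]$. Apply Lemma~\ref{le:long}.
\end{proof}

\section{Some special cases}\label{sec:special}
We now apply Theorem~\ref{th:main} to the two classical majorants. For these we also treat $T=0$, by means of the following lemma.

\begin{lemma}\label{le:zero}
Let $\theta>0$, and let $p$ be a Cauchy majorant that is a rational function with rational coefficients. Suppose that its only complex zeros are $\xi\pm i\zeta$, where $\xi,\zeta>0$, and that they lie in its disc of convergence $|z|<R$. Given a homogeneous quadratic map $Z$ with rational coefficients and $\|Z(x)\|\le\theta\|x\|^2$, it is NP-hard to decide whether $F_p+Z$ has a zero of norm $|\xi+i\zeta|$ or no zero in $B(0,R)$.
\end{lemma}
\begin{proof}
We reduce from exact cover \cite{Karp}: given $E\in\{0,1\}^{m\times k}$, decide whether $E\chi=(1,\ldots,1)$ for some $\chi\in\{0,1\}^k$.

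Write $x=(t,y)$, where $y=(u_1,\ldots,u_k,v_1,\ldots,v_m)$ has quaternion entries, and set $v_{m+1}=v_1$. Choose a rational $\beta>0$ of polynomial size with $(k+m)\beta^2\xi^2\le\zeta^2$. Let $Z_0(x)$ have first coordinate $0$, and let its components in the positions of $u_j$ and $v_l$ be
\[
\big[(\re u_j-\beta t)\,\mathbf i+(\re v_1-\beta t)\,\mathbf j\big]u_j,\qquad
\Big[\Big(\sum_jE_{lj}\re u_j-\beta t\Big)\mathbf i+(\re v_{l+1}-\beta t)\,\mathbf j\Big]v_l.
\]
Let $Z$ be a positive rational multiple of $Z_0$, of polynomial size, whose coefficients have absolute sum at most $\theta$.

Multiplication by an imaginary quaternion is skew-symmetric. So $Z(x)$ is orthogonal to $(1,0)$ and to $(0,y)$, and hence to $F_p(x)$. It follows that $F_p(x)+Z(x)=0$ if and only if
\[
t=\xi,\qquad \|y\|=\zeta,\qquad Z_0(x)=0.
\]

Suppose that these conditions hold. The quaternions have no zero divisors, so the bracket in front of each nonzero entry of $y$ vanishes. As $y\ne0$, some $v_l$ has real part $\beta\xi\ne0$. Going around the cycle, all the $v_l$ are nonzero. Thus $\chi_j=\re u_j/(\beta\xi)$ satisfies $E\chi=(1,\ldots,1)$. Also, $\chi_j=1$ unless $u_j=0$, so $\chi$ is an exact cover.

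Conversely, given an exact cover $\chi$, take $t=\xi$, $u_j=\beta\xi\chi_j$ and $v_l=\beta\xi$. Then add an imaginary part to $v_1$ so that $\|y\|=\zeta$. This is a zero of $F_p+Z$.
\end{proof}

\subsection{Under a Lipschitz condition}
If $F'$ is Lipschitz with constant $\lambda$, then replacing $F$ and $T$ by $\lambda F(\cdot/\lambda)$ and $\lambda T(\cdot/\lambda)$ makes the constant equal to $1$. The length of the first step then becomes the Kantorovich number.

\begin{theorem}\label{th:lip}
Consider the class of pairs $(F,T)$ with $T$ maximal monotone, $F'$ $1$-Lipschitz, $\widehat{F'(0)}\succeq I$ and $\|x_1\|\le h$.
\begin{itemize}
\item[(i)] If $0<h\le1/2$, the class is easy at radii below $1+\sqrt{1-2h}$ and hard at radii above it.
\item[(ii)] If $h>1/2$, it is easy at radii below $1$, and existence is hard at radii above $1$.
\item[(iii)] If $1/2<h<1$ and $r>\sqrt{2h}$, the conclusions of Theorem~\ref{th:main}(iv) hold with critical residual $h-1/2$.
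\item[(iv)] Let $h>1/2$ and $r>1$. For quadratic maps with rational coefficients, $F'(0)=I$, $\|F''\|\le1$ and $\|F(0)\|\le h$, it is NP-hard to decide whether $F$ has a zero in $B[0,r]$ or no real zero.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (i)--(iii) are Theorem~\ref{th:main} for $f(t)=h-t+t^2/2$. For $h>1/2$ the zeros of $f$ are $1\pm i\sqrt{2h-1}$, of modulus $\sqrt{2h}$.

For (iv), choose a rational $b'\in(1/2,h]$ with $\sqrt{2b'}<r$. For rational $\lambda<1$ close to $1$, the zeros of $p(t)=b'-t+\lambda t^2/2$ are nonreal, have positive real part, and have modulus less than $r$. Apply Lemma~\ref{le:zero} with $\theta=(1-\lambda)/2$. By Lemmas~\ref{le:banach} and~\ref{le:Fp}, $F=F_p+Z$ satisfies $\|F''\|\le\lambda+2\theta=1$.
\end{proof}

\subsection{Under Smale's condition}
Here we scale so that Smale's parameter $\gamma$ is at most $1$. That is, $F$ is the sum of its Taylor series on $B(0,1)$, and
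\begin{equation}\label{eq:smale}
\|F^{(k)}(0)\|\le k!,\qquad k\ge2.
\end{equation}

\begin{theorem}\label{th:smale}
Consider the class of pairs $(F,T)$ satisfying \eqref{eq:smale}, with $T$ maximal monotone, $\widehat{F'(0)}\succeq I$ and $\|x_1\|\le\alpha$. Put $\alpha_0=3-2\sqrt2$ and $\bar r=1-1/\sqrt2$. All radii below are less than $1$.
\begin{itemize}
\item[(i)] If $0<\alpha\le\alpha_0$, the class is easy at radii below $\big(1+\alpha+\sqrt{(1+\alpha)^2-8\alpha}\big)/4$ and hard at radii above it.
\item[(ii)] If $\alpha>\alpha_0$, it is easy at radii below $\bar r$, and existence is hard at radii above $\bar r$.
\item[(iii)] If $\alpha_0<\alpha<\bar r$ and $r>\sqrt{\alpha/2}$, the conclusions of Theorem~\ref{th:main}(iv) hold with critical residual $\alpha-\alpha_0$.
\item[(iv)] Let $\alpha>\alpha_0$ and $r>\bar r$. For rational maps of bounded degree with rational coefficients, satisfying \eqref{eq:smale}, $F'(0)=I$ and $\|F(0)\|\le\alpha$, it is NP-hard to decide whether $F$ has a zero in $B[0,r]$ or none in $B(0,1)$.
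\end{itemize}
\end{theorem}
\begin{proof}
Let $f(t)=\alpha-t+t^2/(1-t)$. Condition \eqref{eq:smale} gives $\|F''(x)\|\le f''(\|x\|)$, so the class is contained in $\cK(f)$. It contains the hard problems by the last assertion of Theorem~\ref{th:main}. The minimum of $f$ is $f(\bar r)=\alpha-\alpha_0$. The zeros of $f$ are those of $2t^2-(1+\alpha)t+\alpha$, and when they are nonreal their modulus is $\sqrt{\alpha/2}$. This proves (i)--(iii).

For (iv), note that $\sqrt{\alpha_0/2}=\bar r$, and choose a rational $b'\in(\alpha_0,\alpha]$ with $\sqrt{b'/2}<r$. Apply Lemma~\ref{le:zero} to $p(t)=b'-t+\lambda t^2/(1-t)$, with rational $\lambda<1$ close to $1$ and $\theta=1-\lambda$. By Lemmas~\ref{le:banach} and~\ref{le:Fp}, $F_p+Z$ satisfies \eqref{eq:smale}.
\end{proof}

\section{Final remarks}\label{sec:final}
For Cauchy majorants, the scalar function in Kantorovich's theorem determines how far from the starting point a generalized equation can be analysed efficiently. For gradient maps with Lipschitz derivative one can go further, and in the quadratic case we have found exactly how far.

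Several questions remain open. Our lower bounds use the nonnegative Taylor coefficients of $f$, so they do not cover every majorant admitted in \cite{Silva}. For nonquadratic gradient maps with $h<1$, we know only that the threshold radius is larger than $1$, at least $r_f$, and at most $r(h)$. For $1/2<h\le1$, the radius $r(h)$ is sharp for locating all solutions, while the threshold for existence alone may be larger. Finally, for $T=0$ we have proved NP-hardness of exact solvability, but not of solvability to an accuracy independent of the dimension.

\end{document}
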